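# A SHARP, DIMENSION-FREE CONVERGENCE RATE FOR THE POSTERIOR PROBABILITY OF CONVEXITY IN THE GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function is simulated repeatedly at $r$ fixed points of $\mathbb R^d$. After $n$ iterations, one reports the posterior probability $p_n$ that its values there agree with a convex function. This probability is known to converge almost surely to the indicator $\chi$ of that event. For a nondegenerate Gaussian prior and Gaussian noise with known covariance, we prove that $E\sup_{k\ge n}|p_k-\chi|\le 13(\sigma/\lambda)\sqrt{(\log r)/n}$ for every design in every dimension. Here $\sigma^2$ is the largest variance of a difference of two simulation errors, and $\lambda^2$ is a smallest conditional prior variance. In the worst case, the bound (capped at one) is attained up to an absolute constant. Under a conjugate prior, an unknown covariance adds at most $1/n$ to the averaged bound. For known covariance, we also give a stopping rule with Bayes error at most $\delta$ whose expected length has the optimal worst-case order for small $\delta$.

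## 1 INTRODUCTION

Suppose that a simulation returns noisy values of a function at $r$ design points, and that we want to know whether some convex function passes through the true values. Jian, Henderson, and Hunter (2014) place a Gaussian prior on these values and track the posterior probability $p_n$ of convexity. Their main theorem states that, for known sampling covariance, $p_n$ converges almost surely to the indicator $\chi$ of convexity. Jian and Henderson (2020) give a full proof and extend it to unknown covariance. Theirs is the strongest published form of the theorem that we know.

Neither theorem says how many iterations are needed. The answer could depend badly on the design, because the natural description of the convex vectors uses up to $r^{d+2}$ inequalities. We determine its worst-case order.

Three other lines of work are relevant. The first is frequentist testing of convexity (Juditsky and Nemirovski 2002) and of general convex hypotheses (Blanchard, Carpentier, and Gutzeit 2018). It concerns separation from the null hypothesis at a fixed sample size.

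The second concerns Gaussian surface area. Ball (1993) bounds it for convex sets, Nazarov (2003) for polyhedra, and Ledoux (1994) connects it to sensitivity to noise; see also Klivans, O'Donnell, and Servedio (2008). These results can be combined to bound $E|p_n-\chi|$ at a fixed $n$, with a factor of order $\sqrt{d\log r}$ or $r^{1/4}$. Highly noise-sensitive convex sets exist (De, Nadimpalli, and Servedio 2023), but those examples are not given as cones of convex vectors.

The third is Bayesian sequential testing of the sign of one normal mean (Chernoff 1961). That is our problem for three collinear points.

We work in the Gaussian model of Jian, Henderson, and Hunter (2014), with the same $p_n$. As in their theorem, probabilities average over the prior and $p_n$ is computed exactly. Their conclusion is equivalent to $S_n\to0$, where
$$S_n=E\sup_{k\ge n}|p_k-\chi|.$$
With the parameters $\sigma,\lambda,\kappa$ of Section 2, we prove the following.

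1. For every $d\ge1$ and $r\ge3$, the worst-case value of $S_n$ given $\sigma/\lambda$ is $\min\{1,(\sigma/\lambda)\sqrt{(\log r)/n}\}$, up to absolute constants (Theorems 3 and 9). For fixed $\sigma/\lambda$, convergence is therefore uniform over designs and priors exactly when $\log r=o(n)$.
2. Suppose we assume only that the sampling covariance is at most $\kappa$ times the prior covariance. The worst case over all dimensions is then at most of order $\min\{1,r^{1/4}\sqrt{\kappa/n}\}$, and the exponent $1/4$ cannot be lowered (Theorems 3 and 11).
3. Under a conjugate prior with unknown covariance, the upper bounds hold after averaging over the covariance and adding $1/n$ (Theorem 5).
4. With known covariance, a stopping rule attains Bayes error $\delta$ in $O(1+(\sigma/\lambda)^2(\log r)/\delta)$ expected iterations. For $\delta$ below an absolute constant, no procedure that samples all $r$ points at each iteration has a smaller worst-case order (Corollary 4 and Theorem 9).

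Section 2 fixes the model, and Sections 3 and 4 develop what we need about the posterior and the convex vectors. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 discusses what remains open.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $e_i$ for the $i$th unit vector. Logarithms are natural, and $H(p)=-p\log p-(1-p)\log(1-p)$. The order $\preceq$ is the positive semidefinite order.

## 2 PROBLEM STATEMENT, ASSUMPTIONS, AND NOTATION

The design consists of distinct points $x_1,\dots,x_r\in\mathbb R^d$. Let $\mathbb C$ be the set of $y\in\mathbb R^r$ for which some convex function on $\mathbb R^d$ takes the value $y_i$ at $x_i$ for all $i$. Let $J$ be the set of $i$ such that $x_i$ lies in the convex hull of the other points. If $J$ is empty then $\mathbb C=\mathbb R^r$, so we take $J$ to be nonempty. In particular $r\ge3$.

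Except in Section 5.3, we assume the following.

1. The vector of true values is $f\sim N(\mu_0,\Lambda_0)$, with $\Lambda_0$ positive definite. Its density is denoted $\psi$.
2. Iteration $k$ returns $Y_k=f+\xi_k$. The $\xi_k$ are i.i.d. $N(0,\Gamma)$ and independent of $f$, and $\Gamma$ is known and positive definite.

An *instance* is a design together with $\mu_0,\Lambda_0,\Gamma$. Let $\mathscr A_n$ be the $\sigma$-field generated by $Y_1,\dots,Y_n$, and put
$$\chi=\mathbb 1\{f\in\mathbb C\},\qquad p_n=E(\chi\mid\mathscr A_n),\qquad q_n=\min\{p_n,1-p_n\},\qquad R_n=E|p_n-\chi|.$$
Since $R_n=2Ep_n(1-p_n)$, we have $Eq_n\le R_n\le S_n$. The quantity $Eq_n$ is the smallest error probability of a decision based on $n$ iterations.

Our bounds involve
$$\sigma^2=\max_{i,j}\,(e_i-e_j)^T\Gamma(e_i-e_j),\qquad \lambda^2=\min_{i\in J}\frac1{(\Lambda_0^{-1})_{ii}},\qquad \kappa=\min\{t:\Gamma\preceq t\Lambda_0\}.$$
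Common random numbers are intended to reduce $\sigma$. The number $1/(\Lambda_0^{-1})_{ii}$ is the prior variance of $f_i$ given the other values. Finally, set
$$K=\min\Big\{\frac\sigma\lambda\sqrt{2\log r},\ \ \sqrt\kappa\big(\sqrt{2(d+2)\log r}+2\big),\ \ 4\sqrt\kappa\,r^{1/4}\Big\}.\tag{1}$$

## 3 POSTERIOR UPDATES

The posterior is $N(\mu_n,\Lambda_n)$ with $\Lambda_n^{-1}=\Lambda_0^{-1}+n\Gamma^{-1}$. Hence
$$\Lambda_n\preceq\Gamma/n.\tag{2}$$

Write $f=\mu_0+Az$, where $z$ is standard normal, $AA^T=\Lambda_0$, and $A^{-1}\Gamma A^{-T}=\operatorname{diag}(\kappa_1,\dots,\kappa_r)$. Then $\max_i\kappa_i=\kappa$. Let $\tilde f=\mu_0+A\tilde z$ be a draw from the posterior, conditionally independent of $f$. The pairs $(z_i,\tilde z_i)$ are independent standard bivariate normal with correlations $\rho_i=n/(n+\kappa_i)$, and
$$R_n=P\big(\mathbb 1\{f\in\mathbb C\}\ne\mathbb 1\{\tilde f\in\mathbb C\}\big).\tag{3}$$

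For any Borel set $B$ and any correlations $\rho_i\in[0,1]$, expanding $\mathbb 1_B$ in orthonormal Hermite polynomials with coefficients $b_\alpha$ gives
$$P\big(\mathbb 1_B(z)\ne\mathbb 1_B(\tilde z)\big)=2\sum_\alpha b_\alpha^2\Big(1-\prod_i\rho_i^{\alpha_i}\Big).\tag{4}$$
This probability is therefore nonincreasing in each $\rho_i$.

## 4 CONVEXITY

As in Jian, Henderson, and Hunter (2014), $y\in\mathbb C$ exactly when, for each $i$, the system
$$a^T(x_j-x_i)\le y_j-y_i\quad\text{for all }j\ne i\tag{LS(i)}$$
has a solution $a\in\mathbb R^d$. Define
$$P_i=\Big\{w\ge0:\ w_i=0,\ \sum_jw_j=1,\ \sum_jw_jx_j=x_i\Big\}.$$
By Farkas' lemma, LS($i$) is always feasible for $i\notin J$. For $i\in J$ it is feasible if and only if
$$G_i(y):=y_i-\min_{w\in P_i}w^Ty\le0.$$
Thus $\mathbb C=\{G\le0\}$, where
$$G(y)=\max_{i\in J}G_i(y)=\max_{v\in\mathcal V}v^Ty,\qquad \mathcal V=\{e_i-w:\ i\in J,\ w\text{ a vertex of }P_i\}.$$
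A vertex of $P_i$ is determined by its support, which has at most $d+1$ elements. Hence $|\mathcal V|\le r^{d+2}$.

The next lemma removes the dimension. Nazarov's argument integrates along disjoint normal rays, with one direction per facet. Here we can use coordinate rays, so at most $r$ directions occur however many facets there are.

**Lemma 1** *The random variable $G(f)$ has a density bounded by $\sqrt{2\log r}/\lambda$.*

*Proof.* For $i\in J$ let $E_i=\{y:G_i(y)>G_j(y)\text{ for all }j\in J\setminus\{i\}\}$. Raising $y_i$ by $t>0$ raises $G_i$ by exactly $t$ and raises no other $G_j$. Consequently, ties have Lebesgue measure zero, and the $E_i$ partition $\mathbb R^r$ up to a null set. Moreover, $y\in E_i$ implies $y+te_i\in E_i$.

Let $g(y)=\Lambda_0^{-1}(y-\mu_0)$, so that $\partial_i\psi=-g_i\psi$. For $y\in E_i$,
$$\psi(y)=\int_0^\infty(g_i\psi)(y+te_i)\,dt\le\int_{-\infty}^\infty(g_i^+\psi\,\mathbb 1_{E_i})(y+te_i)\,dt.$$
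The right side does not depend on $y_i$. On each line parallel to $e_i$, the set $E_i\cap\{a\le G\le b\}$ has length at most $b-a$. Integrating over this set and summing over $i$ gives
$$P(a\le G(f)\le b)\le(b-a)\sum_{i\in J}E\big[g_i^+(f)\mathbb 1_{E_i}(f)\big]\le(b-a)\,E\max_{i\in J}g_i^+(f).$$
Each $g_i(f)$ is centered normal with variance $(\Lambda_0^{-1})_{ii}\le\lambda^{-2}$. The last expectation is therefore at most $\sqrt{2\log(|J|+1)}/\lambda$, and $|J|+1\le r$. □

**Lemma 2** *There is a function $M$, the maximum of finitely many nonzero linear forms $v^Ty$ with $v^T\Gamma v\le1$, such that $\mathbb C=\{M\le0\}$ and $M(f)$ has a density bounded by $K$.*

*Proof.* Every $v\in\mathcal V$ is a convex combination of vectors $e_i-e_j$, so $v^T\Gamma v\le\sigma^2$. By Lemma 1, $M=G/\sigma$ attains the first term of (1).

For the other terms take $M=G'/\sqrt\kappa$, where
$$G'(y)=\max_{v\in\mathcal V}\frac{v^Ty}{(v^T\Lambda_0v)^{1/2}}.$$
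The condition on the linear forms holds because $\Gamma\preceq\kappa\Lambda_0$. As a function of $z$, $G'(f)$ is a maximum of affine functions with unit gradients.

Nazarov's inequality states that a maximum of $p$ such functions of a standard normal vector has density at most $\sqrt{2\log p}+2$ (Chernozhukov, Chetverikov, and Kato 2017, Theorem 2). This gives the second term.

By the coarea formula, the density of $G'(f)$ at almost every $t$ is the Gaussian surface area of the convex set $\{z:G'(\mu_0+Az)\le t\}$. Ball (1993) bounds the Gaussian surface area of convex sets in $\mathbb R^r$ by $4r^{1/4}$. This gives the third term. □

## 5 SEQUENTIAL ALGORITHM

### 5.1 Main Algorithm

We keep the sampling and updating steps of Jian, Henderson, and Hunter (2014) and add a stopping rule. The rule demands strong evidence early and accepts weaker evidence later.

**Algorithm 1** Sequential detection of convexity with a prescribed Bayes error.

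**Require:** An instance and a target error $\delta\in(0,1/2)$.

1. Set $N=\max\{(17K/\delta)^2,\,1/\delta\}$.
2. For $n=1,2,\dots$, obtain $Y_n$, update the posterior, and compute $p_n$.
3. Stop at the first $n$, denoted $\tau$, for which $q_n\le n/(2N)$.
4. **Return** "convex" if $p_\tau\ge1/2$, and "not convex" otherwise.

### 5.2 Finite-Sample Validity

Our main result concerns the whole sequence $(p_n)$, without stopping.

**Theorem 3** *Under Assumptions 1 and 2, for every instance and every $n\ge1$,*
$$E\sup_{k\ge n}|p_k-\chi|\ \le\ EH(p_n)\ \le\ \frac{9K}{\sqrt n}\ \le\ 13\,\frac\sigma\lambda\sqrt{\frac{\log r}{n}}.$$

The supremum is nonincreasing in $n$, so the theorem implies that $p_n\to\chi$ almost surely.

*Proof.* For the first inequality, condition on $\mathscr A_n$ and write $p=p_n$. Given $t\in(0,1)$, let $\nu$ be the first $k\ge n$ with $1-p_k>t$. The maximal inequality for nonnegative martingales gives $P(\nu<\infty\mid\mathscr A_n)\le(1-p)/t$. Hence
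$$P(\chi=1,\ \nu<\infty\mid\mathscr A_n)=E\big(p_\nu\mathbb 1\{\nu<\infty\}\mid\mathscr A_n\big)\le\min\Big\{p,\ \frac{(1-p)(1-t)}t\Big\}.$$
The two terms in the minimum cross at $t=1-p$. Integrating over $t$ yields
$$E\Big(\chi\sup_{k\ge n}(1-p_k)\,\Big|\,\mathscr A_n\Big)\le-(1-p)\log(1-p).$$
By symmetry, the event $\chi=0$ contributes at most $-p\log p$. Thus $S_n\le EH(p_n)$. This step uses no Gaussian assumption.

For the second inequality, let $U=\sqrt n\,M(f)$ with $M$ from Lemma 2, and let $m_n$ be the smallest posterior median of $U$. By (2), given $\mathscr A_n$, $U$ is a 1-Lipschitz function of a standard normal vector, and it has no atoms. Such a function exceeds its median by more than $t$ with probability at most $\bar\Phi(t)$, and the same holds for the lower tail (Borell 1975). Since $\chi=\mathbb 1\{U\le0\}$,
$$q_n\le\bar\Phi(|m_n|)\le\tfrac12e^{-m_n^2/2}.\tag{5}$$

The same inequality gives $P(|U-m_n|\le1\mid\mathscr A_n)\ge1-2\bar\Phi(1)>2/3$. The unconditional density of $U$ is at most $K/\sqrt n$. Therefore, for $t\ge0$,
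$$P(|m_n|\le t)\le\tfrac32P(|U|\le t+1)\le\frac{3K(1+t)}{\sqrt n}.\tag{6}$$

For $q\le1/2$ we have $H(q)\le(2/e)\sqrt q+q\le\frac32\sqrt q$. Combining this with (5) and (6),
$$EH(p_n)\le\frac3{2\sqrt2}Ee^{-m_n^2/4}=\frac3{2\sqrt2}\int_0^\infty\frac t2e^{-t^2/4}P(|m_n|\le t)\,dt\le\frac{9(1+\sqrt\pi)}{2\sqrt2}\frac K{\sqrt n}\le\frac{9K}{\sqrt n}.$$
The last inequality of the theorem follows from (1) and $9\sqrt2<13$. □

**Corollary 4** *Under Assumptions 1 and 2, Algorithm 1 errs with probability at most $\delta$, and $E\tau\le2+289K^2/\delta$.*

*Proof.* Since $q_n\le1/2$, we have $\tau\le\lceil N\rceil$. For $1\le n<N$, the event $\tau>n$ forces $|m_n|\le\sqrt{2\log(N/n)}$ by (5). Summing (6) and comparing with an integral,
$$E\tau\le1+3K\int_0^N\frac{1+\sqrt{2\log(N/x)}}{\sqrt x}\,dx=1+6(1+\sqrt\pi)K\sqrt N\le1+17K\sqrt N.$$
The error probability is
$$Eq_\tau\le \frac{E\tau}{2N}\le\frac1{2N}+\frac{17K}{2\sqrt N}\le\delta.$$
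With $x=17K/\sqrt\delta$, we also have $17K\sqrt N=\max\{x^2,x\}\le1+x^2$, which gives the bound on $E\tau$. □

### 5.3 Unknown Sampling Variance

Now let $\Gamma$ have any proper prior on the positive definite matrices. Suppose that, given $\Gamma$, the model of Section 2 holds with $\Lambda_0=\Gamma/\kappa_0$, where $\mu_0$ and $\kappa_0>0$ are fixed. This includes the proper normal-inverse-Wishart priors. The probability $p_n$ is still conditioned on the observations alone. Let $K(\Gamma)$ be the value of (1) given $\Gamma$, for which $\kappa=\kappa_0$.

**Theorem 5** *In this model, for every design and every $n\ge1$,*
$$S_n\le\frac{9\,EK(\Gamma)}{\sqrt n}+\frac1n.$$

The extra term does not grow with $r$. The reason is that the data supply exact draws from the known-covariance posterior, so $\Gamma$ never has to be estimated.

*Proof.* Let $\bar Y$ be the sample mean. Given $\Gamma$ and $\mathscr A_n$, the law of $f$ is $N(\mu_n,\Gamma/(\kappa_0+n))$, where $\mu_n=(\kappa_0\mu_0+n\bar Y)/(\kappa_0+n)$ does not involve $\Gamma$. Let $p^*$ be the probability of $\mathbb C$ under this law. Theorem 3 gives $EH(p^*)\le9EK(\Gamma)/\sqrt n$.

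Given $\Gamma$, the Helmert contrasts
$$Z_k=\frac{Y_1+\dots+Y_k-kY_{k+1}}{\sqrt{k(k+1)}},\qquad k=1,\dots,n-1,$$
are i.i.d. $N(0,\Gamma)$ and independent of $(f,\bar Y)$. Let $B$ count the $k$ for which $\mu_n+Z_k/\sqrt{\kappa_0+n}\in\mathbb C$. Then $B$ is $\mathscr A_n$-measurable. Given $(\Gamma,\bar Y)$, it is binomial$(n-1,p^*)$ and independent of $\chi$, which is Bernoulli$(p^*)$.

We apply the classical analysis of Laplace's estimate $\hat p=(B+1)/(n+1)$. Conditionally on $(\Gamma,\bar Y)$, we have $E(B+1)^{-1}\le1/(np^*)$. Jensen's inequality then gives
$$E(-\log\hat p\mid\Gamma,\bar Y)\le-\log p^*+\log(1+1/n).$$
The same holds for $1-\hat p$ and $1-p^*$. Among $\mathscr A_n$-measurable forecasts, $p_n$ minimizes expected logarithmic loss. Hence
$$EH(p_n)\le E\big[-\chi\log\hat p-(1-\chi)\log(1-\hat p)\big]\le EH(p^*)+1/n.$$
Finally, $S_n\le EH(p_n)$ by the first step in the proof of Theorem 3. □

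### 5.4 Affine Prior Means

The worst cases in Section 6 have non-affine prior means. For an affine mean, including the constant mean suggested by Jian, Henderson, and Hunter (2014), the worst case of $R_n$ given $\kappa$ can be found exactly. The proof counts crossings along a circle, a device also used by Kane (2011).

**Proposition 6** *Under Assumptions 1 and 2, suppose that $\mu_0$ is the restriction of an affine function to the design. Then $R_n\le\pi^{-1}\arccos(n/(n+\kappa))$. Equality holds for three collinear points with $\Gamma=\kappa\Lambda_0$.*

*Proof.* Since $\mathbb C-\mu_0=\mathbb C$, the event $f\in\mathbb C$ says that $z$ lies in a convex cone $B$. By (3) and (4), we may lower every $\rho_i$ to $\cos\vartheta=n/(n+\kappa)$.

Put $z(t)=z\cos t+z'\sin t$, with $z'$ an independent copy of $z$. For each $t$, the pair $(z(t),z(t+\vartheta))$ has the law of $(z,\tilde z)$. Up to a finite set, $\{t:z(t)\in B\}$ is an arc of the circle. The set of $t$ for which exactly one of $t$ and $t+\vartheta$ lies in this arc has length at most $2\vartheta$. Averaging over $t$ proves the bound.

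For three collinear points, $B$ is a half-space and the arc is almost surely a semicircle, which gives equality. □

## 6 LOWER BOUNDS

A *procedure* is a stopping time $\tau\ge1$ for $(\mathscr A_n)$ with finite mean, together with a decision made at time $\tau$. Its error is the probability that the decision differs from $\chi$.

### 6.1 Optimality of the Dimension-Free Rate

We use an averaged form of the standard two-point argument.

**Lemma 7** *Let $B$ be a Borel set of positive prior probability that is disjoint from $\mathbb C$. Let $T:B\to\mathbb C$ be injective and a translation on each of finitely many Borel pieces. Suppose that, for all $y\in B$,*
$$\psi(Ty)\ge\tfrac12\psi(y)\qquad\text{and}\qquad\tfrac12(Ty-y)^T\Gamma^{-1}(Ty-y)\le\iota.$$
*Then every procedure has error at least $\frac14P(f\in B)\exp\{-\iota E(\tau\mid f\in B)\}$.*

*Proof.* Let $\mathrm{err}(y)$ be the error given $f=y$. By Wald's identity, for almost every $y\in B$, the Kullback–Leibler divergence of the stopped data under $y$ from those under $Ty$ is at most $\iota E(\tau\mid f=y)$. The Bretagnolle–Huber inequality states that the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Chapter 2). Thus
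$$\mathrm{err}(y)+\mathrm{err}(Ty)\ge\tfrac12\exp\{-\iota E(\tau\mid f=y)\}.$$
The map $T$ preserves volume, and $TB$ is disjoint from $B$. So the overall error is at least $\frac12\int_B\psi(y)[\mathrm{err}(y)+\mathrm{err}(Ty)]\,dy$. Jensen's inequality completes the proof. □

**Corollary 8** *Every instance satisfies $\liminf_n\sqrt n\,R_n>0$. Hence $R_n$ and $S_n$ are both of exact order $n^{-1/2}$.*

*Proof.* The polyhedron $\mathbb C$ is proper, and the values of a strictly convex function give an interior point. Take a compact $(r-1)$-dimensional ball $F$ in the relative interior of a facet with outer unit normal $v$. Put
$$B=\{y+tv:y\in F,\ 0<t\le n^{-1/2}\},\qquad Ty=y-n^{-1/2}v.$$
For large $n$, Lemma 7 applies with $\tau=n$. The product $n\iota$ is constant, and $P(f\in B)$ is of order $n^{-1/2}$. □

**Theorem 9** *There is an absolute constant $c>0$ with the following property. For all $d\ge1$, $r\ge3$ and $\sigma,\lambda>0$, there is an instance with $\Lambda_0=\lambda^2I$ and $\Gamma=(\sigma^2/2)I$ such that:*

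*(a) for every $n\ge1$, $\ R_n\ge c\min\{1,(\sigma/\lambda)\sqrt{(\log r)/n}\}$;*

*(b) for $0<\delta\le c$, every procedure with error at most $\delta$ has $E\tau\ge c\,(\sigma/\lambda)^2(\log r)/\delta$.*

*Proof.* Take $r$ equally spaced collinear points. Then $\mathbb C$ is defined by $v_i^Ty\le0$ for $1<i<r$, where $v_i=(2e_i-e_{i-1}-e_{i+1})/\sqrt6$. Let $m=\lfloor r/3\rfloor$, call the indices $3j-1$ with $j\le m$ *critical*, and define $\theta\ge0$ by $\Phi(\theta)^m=1/2$.

The $v_i$ are linearly independent. We may therefore choose $\mu_0$ with $v_i^T\mu_0=-\lambda\theta$ for critical $i$ and $v_i^T\mu_0=-\lambda L$ otherwise, where $L$ is fixed below. The variables $Z_j=v_{3j-1}^T(f-\mu_0)/\lambda$ are i.i.d. standard normal, and the critical constraints read $Z_j\le\theta$.

For $0<u\le1/(1+\theta)$, let $B_j$ be the set of values of $f$ satisfying
$$\theta<Z_j\le\theta+u,\qquad Z_k\le\theta-u\ \ (k\ne j),\qquad v_i^Tf\le-\lambda\ \ (i\text{ not critical}).$$
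Let $B=\bigcup_jB_j$, and on $B_j$ set $Ty=y-u\lambda v_{3j-1}$. The sets $B_j$ are disjoint and lie outside $\mathbb C$, and their images are disjoint and lie in $\mathbb C$. Also $\psi(Ty)/\psi(y)=e^{uZ_j-u^2/2}\ge1/2$. So Lemma 7 applies with $\iota=u^2\lambda^2/\sigma^2$.

We next bound $P(f\in B)$. The choice of $\theta$ gives $1/2\le m\bar\Phi(\theta)\le\log2$. In particular, $1+\theta$ is at least an absolute multiple of $\sqrt{\log r}$. The hazard rate $\phi(t)/\bar\Phi(t)$ is increasing, and it lies between $(1+t)/3$ and $1+t$ for $t\ge0$. It follows that
$$m\phi(\theta+u)\ge\frac{m\phi(\theta)}e\ge\frac{1+\theta}{6e},\qquad \bar\Phi(\theta-u)\le e\,\bar\Phi(\theta)\le\frac2m.$$
We also have $\bar\Phi(\theta-u)\le\Phi(1)$, and $1-x\ge e^{-3x}$ on $[0,\Phi(1)]$. Hence $\Phi(\theta-u)^m\ge e^{-6}$.

Given the first two conditions defining $B_j$, the second moment of $f-\mu_0$ is bounded uniformly in $u$. By Markov's inequality, we can fix $L$, independently of $u$, so that the third condition has conditional probability at least $1/2$. Therefore
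$$P(f\in B)\ge c_1u(1+\theta),\qquad c_1=e^{-7}/12.$$

For (a), take $\tau=n$ and $u=\min\{1/(1+\theta),\,\sigma/(\lambda\sqrt n)\}$. Lemma 7 gives $R_n\ge Eq_n\ge c_1u(1+\theta)/(4e)$.

For (b), let $\delta\le c_1/8$ and take $u=8\delta/(c_1(1+\theta))$, so that $P(f\in B)\ge8\delta$. Lemma 7 forces $\iota E(\tau\mid f\in B)\ge\log2$. Hence
$$E\tau\ge\frac{8\delta\log2}\iota=\frac{c_1^2\log2}8\cdot\frac{\sigma^2(1+\theta)^2}{\lambda^2\delta}.\qquad\square$$

In this instance $\kappa=\sigma^2/(2\lambda^2)$, so the second term of (1) also has the right order for each fixed $d$. The proof further shows that a run of fixed length needs order $\delta^{-2}$ iterations to reach error $\delta$, whereas Algorithm 1 needs order $\delta^{-1}$ on average.

### 6.2 Noise Measured Relative to the Prior

One might hope to replace $\sigma/\lambda$ by $\sqrt\kappa$ in the dimension-free bound. We show that this fails by a power of $r$. The construction amplifies noise by repeated composition, as Mossel and O'Donnell (2003) do for monotone Boolean functions. Gumbel perturbations keep the spread of the output bounded at every level.

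We begin with the classical Gumbel-max identity (see Yellott 1977). Let the $\gamma_k$ be finitely many independent variables with the standard Gumbel distribution function $\exp(-e^{-x})$, and let $u_k>0$.

**(G1)** The variable $\max_k(\log u_k+\gamma_k)-\log\sum_ku_k$ is standard Gumbel. The maximizer $k^*$ equals $k$ with probability $u_k/\sum_ju_j$.

It has two consequences.

**(G2)** The largest score exceeds all others by more than $\eta$ with probability at least $e^{-\eta}\ge1-\eta$.

To see this, apply (G1) with $u_k$ replaced by $e^{-\eta}u_k$ for one $k$ at a time, and sum over $k$.

**(G3)** Let $\tilde u_k>0$ be other weights, used with the same $\gamma_k$. Let $\tilde k^*$ be their maximizer, and let $\Delta$ be their maximum score minus the original one. Then $P(k^*\ne\tilde k^*,\ |\Delta|\le y)\le y/2$.

To see this, put $t_k=\log(\tilde u_k/u_k)$. For $x\notin\{t_k\}$, apply (G1) to the weights $\max\{\tilde u_k,e^xu_k\}$ to obtain
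$$P(\Delta<x)=\frac{e^x\sum_{t_k<x}u_k}{e^x\sum_{t_k<x}u_k+\sum_{t_k>x}\tilde u_k}.$$
Away from the $t_k$, this function has derivative at most $1/4$. On $\{k^*\ne\tilde k^*\}$, the variable $\Delta$ almost surely avoids the $t_k$, because differences of distinct $\gamma_k$ have no atoms. This proves (G3).

We also use the Kolmogorov–Rogozin inequality (Rogozin 1961). Suppose that each of $s$ independent variables gives mass at most $0.9$ to every interval of length $\omega$. Then their sum gives mass at most $C\ell/(\omega\sqrt s)$ to every interval of length $\ell\ge\omega$, where $C$ is absolute.

**Lemma 10** *There is an absolute $c>0$ such that, for every sufficiently large integer $s$, there is a constant $C_s$ with the following property. For every integer $L\ge0$ there is a function $X_L$ of a standard normal vector $z$ such that:*

*(a) For each $t$, some system of at most $C_s(8s^2)^L$ inequalities $b_j^Ta\le\ell_j(z)$ is strictly feasible when $X_L(z)<t$ and infeasible when $X_L(z)>t$. The $b_j$ are constant, the $\ell_j$ are affine, and there are no more variables than inequalities.*

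*(b) Let $\tilde z$ have correlation $\rho\in[0,1)$ with $z$ in every coordinate. Then there is a $t$ with $P(X_L=t)=0$ and*
$$P\big(\mathbb 1\{X_L(z)\le t\}\ne\mathbb 1\{X_L(\tilde z)\le t\}\big)\ge c\min\big\{1,(c\sqrt s)^L\sqrt{1-\rho}\big\}.$$

*Proof.* **Construction.** The function $h(z)=-\log(-\log\Phi(z))$ maps a standard normal variable to a standard Gumbel variable. It is convex, for the following reason. The function $\Phi(z)/\phi(z)=\int_0^\infty e^{zt-t^2/2}dt$ is log-convex, so $\phi/\Phi$ is log-concave. Its tail integral $-\log\Phi$ is then log-concave as well.

Let $w=8s$. Let $\beta\in(0,1/4]$ and $\eta\in(0,1/10]$ be absolute constants, fixed below. Choose a bounded interval that contains all of $w^s$ independent standard normal variables with probability at least $1-\eta$. Let $h_0\le h$ be a maximum of finitely many tangent lines of $h$, with $h-h_0\le\eta$ on this interval.

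Put $X_0=Z/11-1/242$, with $Z$ standard normal. Given $X_l$, take independent copies $X^{ij}$ for $i\le s$ and $j\le w$. Take further independent standard normal variables $Z_k$ indexed by $k\in\{1,\dots,w\}^s$. Define
$$F=\max_k\Big\{\sum_{i=1}^sX^{ik_i}+h_0(Z_k)\Big\},\qquad X_{l+1}=\beta F-\log Ee^{\beta F}.\tag{7}$$
Let $F^*$ be the same maximum with $h$ in place of $h_0$. Let $\mathcal E$ be the event that every $Z_k$ lies in the chosen interval. Then $F\le F^*$ always, and $F\ge F^*-\eta$ on $\mathcal E$.

**Proof of (a).** The recursion is a tree in which each internal node has $8s^2$ children. Give every node a variable. At a leaf, require the variable to be at least the value of $X_0$ there. At an internal node, require it to be at least the expression for $X_{l+1}$ in (7), evaluated at the children's variables. This takes one linear inequality for each $k$ and each tangent line.

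Finally, require the root variable to be at most $t$. Since (7) is continuous and nondecreasing in the $X^{ij}$, this system has the stated properties.

**The spread stays bounded.** We show by induction that
$$Ee^{X_l}=1,\qquad Ee^{2X_l}\le1.01.\tag{8}$$
This holds for $l=0$. Put $W_{ij}=e^{X^{ij}}$ and $V=\prod_i(w^{-1}\sum_jW_{ij})$. Then $EV=1$ and $EV^2\le(1+0.01/w)^s\le e^{1/800}$.

By (G1), $F^*=s\log w+\log V+\gamma$, where $\gamma$ is standard Gumbel and independent of $V$. Jensen's inequality gives $EV^{2\beta}\le1$, and Hölder's inequality gives $EV^\beta\ge(EV^2)^{-(1-\beta)}$. Hence
$$\frac{Ee^{2\beta F^*}}{(Ee^{\beta F^*})^2}\le e^{1/400}\frac{Ee^{2\beta\gamma}}{(Ee^{\beta\gamma})^2}.$$
Fix $\beta$ small enough that the right side is at most $1.005$. By the Cauchy–Schwarz inequality,
$$Ee^{\beta F}\ge e^{-\eta}E\big(e^{\beta F^*}\mathbb 1_{\mathcal E}\big)\ge e^{-\eta}(1-\sqrt{2\eta})\,Ee^{\beta F^*}.$$
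Thus $Ee^{2X_{l+1}}\le1.005\,e^{2\eta}(1-\sqrt{2\eta})^{-2}$. Fixing $\eta$ small enough proves (8). Chebyshev's inequality now gives
$$P(1/2\le e^{X_l}\le3/2)\ge0.96.\tag{9}$$

**Noise is amplified.** Let $\tilde X_l$ be obtained by replacing only the normal variables at the leaves by $\rho$-correlated copies. The difference $D_l=\tilde X_l-X_l$ is symmetric. For a small absolute $c_2>0$, define
$$\omega_0=\sqrt{1-\rho}/22,\qquad \omega_{l+1}=\beta\min\{c_2\sqrt s\,\omega_l,\ 1/10\}.$$
We claim that
$$P(|D_l|\le\omega_l)\le1/2.\tag{10}$$
For $l=0$ this follows from $D_0\sim N(0,2(1-\rho)/121)$.

Assume (10) at level $l$, and let $D^{ij}$ be the differences at the children. Let $k^*$ and $\tilde k^*$ be the maximizers in $F^*$ before and after the replacement, and let $\Delta$ be the change in $F^*$. Given both versions of the children, (G1) shows that the coordinates $k_i^*$ are independent, with $k_i^*=j$ having probability $W_{ij}/\sum_{j'}W_{ij'}$. The variables $D^{ik_i^*}$, $i\le s$, are therefore i.i.d.

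Jensen's inequality, applied conditionally on the first child, together with (9) and (10), gives
$$P(D^{1k_1^*}>\omega_l)\ge w\,E\,\frac{W_{11}\mathbb 1\{D^{11}>\omega_l\}}{W_{11}+w-1}\ge\tfrac12(0.25-0.04)>0.1.$$
The same bound holds for $P(D^{1k_1^*}<-\omega_l)$. By the Kolmogorov–Rogozin inequality, we can fix $c_2$ so that, whenever $2c_2\sqrt s\ge1$,
$$P\Big(\Big|\sum_iD^{ik_i^*}\Big|\le c_2\sqrt s\,\omega_l\Big)\le0.1.$$

By (G2), outside an event of probability $3\eta$, the event $\mathcal E$ holds and $k^*,\tilde k^*$ are also the maximizers when $h_0$ is used. In that case $D_{l+1}=\beta\sum_iD^{ik_i^*}$ if $k^*=\tilde k^*$, and $|D_{l+1}/\beta-\Delta|\le\eta$ otherwise. Using (G3),
$$P(|D_{l+1}|\le\omega_{l+1})\le3\eta+0.1+(0.1+\eta)/2\le1/2.$$
This proves (10).

**Proof of (b).** For $s$ large enough that $\beta c_2\sqrt s\ge1$, induction gives
$$\omega_L\ge\min\{(\beta c_2\sqrt s)^L\omega_0,\ \beta/10\}.$$
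By (9) and (10), with probability at least $0.42$, both $X_L$ and $\tilde X_L$ lie in $[\log\frac12,\log\frac32]$ and they differ by more than $\omega_L$. A uniform point of this interval therefore separates them with probability at least $0.42\,\omega_L/\log3>\omega_L/3$.

So some $t$ that is not an atom of $X_L$ separates them with probability at least $\omega_L/3$. By (4), perturbing the remaining coordinates as well cannot decrease this probability. □

**Theorem 11** *For every $\varepsilon\in(0,1/4)$ there is $c_\varepsilon>0$ with the following property. For all $r\ge3$, $n\ge1$ and $\kappa>0$, some instance with $r$ points, dimension $d\le r$, and $\Gamma=\kappa\Lambda_0$ satisfies*
$$R_n\ge c_\varepsilon\min\big\{1,\ r^{1/4-\varepsilon}\sqrt{\kappa/n}\big\}.$$

*Proof.* With $c$ from Lemma 10, fix $s$ large enough that $c\sqrt s\ge(8s^2)^{1/4-\varepsilon}$. Theorem 9 covers $r<2C_s+1$ after a reduction of $c_\varepsilon$. Otherwise, let $L$ be the largest integer with $2C_s(8s^2)^L+1\le r$. Apply Lemma 10 with $\rho=n/(n+\kappa)$ to obtain a threshold $t$ and a system of inequalities.

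Replace each inequality $b_j^Ta\le\ell_j(z)$ by the pair
$$b_j^Ta+a_j'\le\ell_j(z),\qquad -a_j'\le0,$$
where $a_j'$ is a new variable. Add inequalities $a''\le0$, each in its own new variable, until there are $r-1$ inequalities. These changes preserve strict feasibility and infeasibility.

The coefficient vectors are now nonzero, and no two point in the same direction. After rescaling, the system reads $x_j^Ta\le y_j(z)$ for $j<r$, with distinct unit vectors $x_j$ and affine functions $y_j$. Put $x_r=0$ and $y_r=0$, and take $x_1,\dots,x_r$ as the design. Its dimension is less than $r$.

The unit vectors are extreme points of the design, so LS($r$) is the only constraint, and LS($r$) is exactly our system. Thus $y(z)$ is interior to $\mathbb C$ when $X_L(z)<t$, and lies outside the closed set $\mathbb C$ when $X_L(z)>t$.

Let $f=y(z)+\zeta z'$, where $z'$ is an independent standard normal vector in $\mathbb R^r$ and $\zeta>0$. This is a Gaussian prior with positive definite covariance $\Lambda_0$. Take $\Gamma=\kappa\Lambda_0$. The pair $(f,\tilde f)$ in (3) then has cross-covariance $\rho\Lambda_0$, so it is distributed as
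$$\big(y(z)+\zeta z',\ y(\tilde z)+\zeta\tilde z'\big)$$
with all coordinate correlations equal to $\rho$.

By bounded convergence, $R_n$ tends to the probability in Lemma 10(b) as $\zeta\downarrow0$. Choose $\zeta$ so that $R_n$ is at least half of this limit. Finally, $(c\sqrt s)^L$ is at least $r^{1/4-\varepsilon}$ times a constant depending only on $\varepsilon$, and $1-\rho\ge\frac12\min\{1,\kappa/n\}$. The stated bound follows. □

## 7 DISCUSSION

The results bear on how the procedure is used. First, while $\sigma/\lambda$ stays bounded, the number of iterations needed grows only logarithmically with the number of design points, whatever the dimension. The sampling covariance enters only through variances of differences, which quantifies the benefit of common random numbers.

Second, the prior matters. If some function values are almost determined by the others, then $\lambda$ is small. In that case, Theorem 11 shows that nearly $\kappa\sqrt r$ iterations can be necessary. We have determined the dependence on $r$ given $\kappa$ for each fixed $d$, and its exponent when $d$ is unrestricted. The sharp joint dependence on $r$ and $d$ between these regimes remains open.

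Third, our guarantees average over the prior. They do not bound the error at a prescribed function, such as a linear function on the boundary of $\mathbb C$.

Finally, we count iterations that sample every design point, and we treat $p_n$ as exact. Allocating replications adaptively across the points, and accounting for the cost of estimating $p_n$, are natural next problems.
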